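\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myRem}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Null}{\mathrm{Null}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Trace Norm Minimization Can Recover Every Rank-One Tensor While the Augmented Model Recovers None}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If trace norm minimization recovers all matrices of rank at most $r$, then minimizing $\|\cX\|_*+\frac{1}{2\alpha}\|\cX\|_F^2$ recovers each of them for large finite $\alpha$. We show that this implication fails for tensors. For every order $N\geq3$ and all dimensions divisible by four, we construct an operator, with half as many measurements as entries, for which the trace norm model recovers every rank-one tensor and the augmented model recovers no rank-one tensor for any finite $\alpha$. If the first dimension is at least eight, worst-case noise of small size $\sigma$ causes an error of order at least $\sigma^{2/3}$ in the trace norm model, at every rank-one tensor. For every rank $r$ and side $n\geq12r$, we also give operators with $O(rn^{N-1})$ measurements for which the trace norm model recovers all tensors of rank at most $r$, while some of them are missed for every $\alpha$. Their modewise restricted isometry constants approach $1/\sqrt2$ as $r$ grows, and no such example exists below $1/\sqrt2$.
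\end{abstract}

\section{Introduction}

Low-rank tensor recovery asks for a tensor $\cX^0\in\mathbb{R}^{I_1\times\cdots\times I_N}$ whose unfoldings have small rank, given underdetermined linear measurements $b=\fF(\cX^0)$. The standard convex model~\cite{liu,gandy} is
\begin{equation}\label{eq:P}
\min_{\cX}\{\|\cX\|_*:\fF(\cX)=b\},
\end{equation}
where
\begin{equation}
\|\cX\|_*:=\frac1N\sum_{k=1}^N\|X_{(k)}\|_*
\end{equation}
is the mean trace norm of the unfoldings. When $b$ carries noise of size at most $\sigma$, one solves
\begin{equation}\label{eq:Pnoise}
\min_{\cX}\{\|\cX\|_*:\|\fF(\cX)-b\|_2\leq\sigma\}.
\end{equation}
Following the work of Lai and Yin~\cite{lai} on vectors and matrices, Shi, Han, Zheng, Deng and Li~\cite{shi} studied the strongly convex augmented model
\begin{equation}\label{eq:Aug}
\min_{\cX}\Big\{\|\cX\|_*+\frac{1}{2\alpha}\|\cX\|_F^2:\fF(\cX)=b\Big\},\qquad 0<\alpha<\infty.
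\end{equation}
They gave null-space, restricted isometry and spherical section conditions under which both \eqref{eq:P} and \eqref{eq:Aug} succeed. On this basis they recommended $\alpha\geq10\max_k\|X^0_{(k)}\|_2$ as a choice that makes the two models nearly always agree.

This paper asks how far that agreement extends. For matrices, once the number $10$ may depend on $\fF$, the only hypothesis needed is that \eqref{eq:P} recovers all matrices of the given rank. For every order $N\geq3$ we show that this hypothesis is insufficient, and that the two models can disagree on every rank-one tensor.

\section{Notations}

The mode-$k$ unfolding of $\cX$ is $X_{(k)}$, and $\cX\times_kU$ is the tensor whose mode-$k$ unfolding is $UX_{(k)}$. A tensor has \emph{rank at most $r$} if all its unfoldings do. A \emph{rank-one} tensor is a nonzero product $x_1\otimes\cdots\otimes x_N$. A model \emph{recovers} $\cX^0$ if $\cX^0$ is its unique solution for $b=\fF(\cX^0)$. The singular values of a matrix are $\sigma_1\geq\sigma_2\geq\cdots$, and $\|\cdot\|_2$ is the Euclidean or spectral norm.

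Fix $\cX=x_1\otimes\cdots\otimes x_N$ with unit vectors $x_k$, and put $\bar x_k=\bigotimes_{j\neq k}x_j$. Every tensor $\cH$ splits in mode $k$ as
\begin{equation}\label{eq:split}
H_{(k)}=\ip{\cX}{\cH}\,x_k\bar x_k^\top+p_k\bar x_k^\top+x_kq_k^\top+K_k(\cH),
\end{equation}
where $p_k\perp x_k$, $q_k\perp\bar x_k$ and $K_k(\cH)=(\Id-x_kx_k^\top)H_{(k)}(\Id-\bar x_k\bar x_k^\top)$. Suppressing the dependence on $\cX$, we write
\[
\tau(\cH)=\frac1N\sum_k\|K_k(\cH)\|_*,\qquad
\ell(\cH)=\ip{\cX}{\cH}+\tau(\cH),\qquad
\omega(\cH)=\frac1N\sum_k\big(\|p_k\|_2-\|q_k\|_2\big)^2 .
\]

We use two known matrix inequalities. The first follows from Mirsky's inequality and underlies the null-space conditions in~\cite{oymak,shi}.

\begin{lem}\label{lem:mirsky}
If the matrix $M$ has rank at most $r$, then for every $H$ of the same size,
\[
\|M+H\|_*\geq\|M\|_*+\sum_{j>r}\sigma_j(H)-\sum_{j\leq r}\sigma_j(H).
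\]
\end{lem}

\begin{lem}\label{lem:block}
(Cf.~\cite{bhatia}). If $P$ is an orthogonal projection, then $\|M\|_*^2\geq\|PM\|_*^2+\|(\Id-P)M\|_*^2$. The same holds with $P$ acting on the right.
\end{lem}

\begin{IEEEproof}
Let $W_1,W_2$ be the partial isometries in the polar decompositions of $PM$ and $(\Id-P)M$. Their ranges are orthogonal, so $\|c_1W_1+c_2W_2\|_2\leq1$ when $c_1^2+c_2^2=1$. Pair this matrix with $M$ and maximize over $(c_1,c_2)$.
\end{IEEEproof}

\section{Motivations and contributions}\label{sec:motiv}

Theorem 6 of~\cite{shi}, which extends a matrix result of~\cite{lai}, states that \eqref{eq:Aug} recovers a tensor $\cX^0$ of rank at most $r$ if all $\cH\in\Null(\fF)$ satisfy
\begin{equation}\label{eq:nsp}
\sum_k\sum_{j>r}\sigma_j(H_{(k)})\geq\sum_k\Big(1+\frac{\|X^0_{(k)}\|_2}{\alpha}\Big)\sum_{j\leq r}\sigma_j(H_{(k)}).
\end{equation}

Let $N=2$, and suppose that \eqref{eq:P} recovers all matrices of rank at most $r$. Splitting a nonzero null matrix $H$ after its $r$-th singular value gives $\sum_{j\leq r}\sigma_j(H)<\sum_{j>r}\sigma_j(H)$~\cite{oymak}. By compactness there is $\theta<1$ with
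\begin{equation}\label{eq:theta}
\sum_{j\leq r}\sigma_j(H)\leq\theta\sum_{j>r}\sigma_j(H)\qquad\text{for all }H\in\Null(\fF).
\end{equation}
Two consequences follow. First, \eqref{eq:nsp} holds whenever $\alpha\geq\frac{\theta}{1-\theta}\|X^0\|_2$. Second, $\fF$ is bounded below on the closed cone $\{H:\sum_{j>r}\sigma_j(H)\leq\sum_{j\leq r}\sigma_j(H)\}$. By Lemma~\ref{lem:mirsky} this cone contains the error of \eqref{eq:Pnoise}, which is therefore $O(\sigma)$.

The conclusion of~\cite{shi} names stable recovery, and the gap between the matrix and tensor conditions, as directions for further work. We show that both consequences above are false for each $N\geq3$.
\begin{itemize}
\item In dimensions divisible by four, \eqref{eq:P} can recover every rank-one tensor while \eqref{eq:Aug} recovers none. The error of \eqref{eq:Aug} is then of exact order $1/\alpha$ for large $\alpha$ (Theorem~\ref{thm:main}). Such total failure is impossible once \eqref{eq:P} recovers all tensors of rank at most two (Theorem~\ref{thm:two}).
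\item For the same operator with $I_1\geq8$, the worst-case error of \eqref{eq:Pnoise} is at least of order $\sigma^{2/3}$ at every rank-one tensor (Theorem~\ref{thm:noise}).
\item At every rank, \eqref{eq:Aug} can miss some tensors for all $\alpha$ although \eqref{eq:P} misses none. Over all ranks, the restricted isometry threshold for this behavior is exactly $1/\sqrt2$ (Theorem~\ref{thm:rip} and Remark~\ref{rem:sharp}).
\end{itemize}
These operators do not satisfy the hypotheses of the theorems on \eqref{eq:Aug} in~\cite{shi}, so there is no conflict with those theorems.

Agreement of \eqref{eq:P} and \eqref{eq:Aug} for finite $\alpha$ is an instance of \emph{exact regularization}. Friedlander and Tseng~\cite{ft} characterized it for general convex programs. It always holds for $\ell_1$ minimization~\cite{yin}, and it can fail for individual non-polyhedral programs. For a fixed signal, the differences between unique, sharp and stable minimizers are studied in~\cite{fadili,nghia}. For nonconvex sparsity penalties, uniform exact recovery and robust recovery are compared in~\cite{ljg}. For tensors, Huang et al.~\cite{huang} proved positive results for strongly convex completion models, and Mu et al.~\cite{mu} showed that \eqref{eq:P} needs $\Omega(rn^{N-1})$ Gaussian measurements in side $n$. We know of no earlier example in which \eqref{eq:P} succeeds on a whole rank class while exact regularization or linear stability fails at even one member of the class.

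\section{Limits of tensor recovery guarantees}

We first expand the trace norm around a rank-one tensor. We then build a null space that looks the same from every rank-one tensor, and tune it until the first-order term of the expansion just vanishes. The second-order term preserves recovery by \eqref{eq:P}, but it cannot offset the first-order effect of the augmentation.

\subsection{The trace norm near a rank-one tensor}

Here $\cX$ is a rank-one tensor with $\|\cX\|_F=1$, so that $\|\cX\|_*=1$.

\begin{lem}\label{lem:expand}
Every $\cH$ satisfies $\|\cX+\cH\|_*\geq1+\ell(\cH)$. If $\|\cH\|_F\leq1/2$, then
\begin{equation}\label{eq:expand}
\tfrac18\,\omega(\cH)\leq\|\cX+\cH\|_*-1-\ell(\cH)\leq2\|\cH\|_F^2 .
\end{equation}
\end{lem}

\begin{IEEEproof}
It suffices to treat one mode and average. We drop the index $k$. By \eqref{eq:split}, the unfolding of $\cX+\cH$ has the block form
\[
M=\begin{pmatrix}c&q^\top\\ p&K\end{pmatrix},\qquad c=1+\ip{\cX}{\cH}.
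\]
The trace norm of a matrix is at least the sum of the trace norms of its diagonal blocks. This gives the first claim.

Now let $\|\cH\|_F\leq1/2$, so $1/2\leq c\leq3/2$. From $M=c(x+p/c)(\bar x+q/c)^\top-pq^\top/c+K$ we get
\[
\|M\|_*\leq c+\frac{\|p\|_2^2+\|q\|_2^2}{c}+\|K\|_*,
\]
which gives the upper bound.

For the lower bound, transpose if necessary so that $g=\|q\|_2-\|p\|_2\geq0$. We may assume $g>0$. Put $\hat q=q/\|q\|_2$, and multiply $M$ on the right by the rotation through $\phi\in[0,\pi/2]$ in the plane of $\bar x$ and $\hat q$. The diagonal blocks become
\[
c\cos\phi+\|q\|_2\sin\phi\qquad\text{and}\qquad K-\big(p\sin\phi+(1-\cos\phi)K\hat q\big)\hat q^\top .
\]
Since $1-\cos\phi\leq\sin^2\phi$ and $c+\|K\|_2\leq2$, we obtain $\|M\|_*\geq c+\|K\|_*+g\sin\phi-2\sin^2\phi$. Take $\sin\phi=g/4$.
\end{IEEEproof}

The next lemma is false for matrices.

\begin{lem}\label{lem:rigid}
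Let $N\geq3$ and $\omega(\cH)=0$. Then $\cH=\ip{\cX}{\cH}\cX+\cZ$ with $\cZ\in x_1^\perp\otimes\cdots\otimes x_N^\perp$.
\end{lem}

\begin{IEEEproof}
For $S\subseteq\{1,\dots,N\}$, project $\cH$ onto $x_k^\perp$ in the modes $k\in S$ and onto $x_k$ in the other modes. Let $w_S$ be the squared norm of the result. Then $\|p_k\|_2^2=w_{\{k\}}$, while $\|q_k\|_2^2$ is the sum of $w_S$ over nonempty $S$ not containing $k$. Summing the equalities $\|q_k\|_2^2=\|p_k\|_2^2$ gives
\[
\sum_{S\neq\emptyset}(N-|S|)\,w_S=\sum_{|S|=1}w_S .
\]
As $N-1>1$, this forces $w_S=0$ whenever $0<|S|<N$.
\end{IEEEproof}

\subsection{A null space on which the two models disagree}

Assume that $N\geq3$ and that every $I_k$ is divisible by four. Identify $\mathbb{R}^{I_k}$ with a space of quaternion vectors, and let $A,B$ be left multiplication by the quaternion units $i,j$. We use the same letters in all modes. These matrices are skew-symmetric, with $A^2=B^2=-\Id$ and $AB=-BA$.

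For a unit vector $x$, the vectors $x,Ax,Bx,ABx$ are orthonormal. Their span $L(x)$ and its orthogonal complement are invariant under $A$ and $B$. Splitting the space into such four-dimensional blocks shows that any unit vector can be mapped to any other by an orthogonal matrix commuting with $A$ and $B$.

We form anticommuting Kronecker products, as in the usual representations of Clifford algebras:
\[
\begin{array}{c|c|c}
 & N\text{ odd} & N\text{ even}\\ \hline
R_1 & A\otimes B\otimes\Id\otimes A^{\otimes(N-3)} & A\otimes B\otimes\Id\otimes\Id\otimes A^{\otimes(N-4)}\\
R_2 & \Id\otimes A\otimes B\otimes A^{\otimes(N-3)} & B\otimes B\otimes A\otimes A\otimes A^{\otimes(N-4)}\\
R_3 & B\otimes\Id\otimes A\otimes A^{\otimes(N-3)} & A\otimes A\otimes B\otimes A\otimes A^{\otimes(N-4)}
\end{array}
\]
Each $R_j$ has a positive even number of skew factors, so it is a symmetric involution of trace zero. For any two of them, $A$ meets $B$ in an odd number of positions, so they anticommute. Also, any two of $\Id,R_1,R_2,R_3$ differ in at least two positions. Hence, for a unit rank-one tensor $\cX$,
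\begin{equation}\label{eq:orth}
\cX,\ R_1\cX,\ R_2\cX,\ R_3\cX\ \text{ are orthonormal, even after one mode is deleted.}
\end{equation}

\begin{mydef}
(Sensing operators). Let $\bar t=1/\sqrt3$ for odd $N$ and $\bar t=1/\sqrt2$ for even $N$. For $0\leq t\leq\bar t$, put
\[
R(t)=\sqrt{1-2t^2}\,R_1+tR_2+tR_3,\qquad \fF_t=\frac{1}{\sqrt2}\big(\Id-R(t)\big).
\]
\end{mydef}

The map $R=R(t)$ is again a symmetric involution of trace zero. So the range of $\fF_t$ has dimension $m=\frac12I_1\cdots I_N$, and we identify it isometrically with $\mathbb{R}^m$. The null space of $\fF_t$ is the range of $\Id+R$, and
\begin{equation}\label{eq:reflect}
\ip{\cX}{\cH}=\ip{R\cX}{\cH}\qquad\text{for all }\cH\in\Null(\fF_t).
\end{equation}

If the orthogonal matrices $O_k$ commute with $A$ and $B$, then $O_1\otimes\cdots\otimes O_N$ commutes with $\fF_t$ and preserves the trace and Frobenius norms. These maps act transitively on unit rank-one tensors. \emph{It therefore suffices to analyze the three models at one fixed unit rank-one tensor $\cX$.} All constants obtained are then valid at every other one.

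\begin{lem}\label{lem:null}
Let $0<t\leq\bar t$. Then $(R\cX)_{(1)}$ has rank at least two. Moreover, no nonzero $\cG\in\Null(\fF_t)$ has an unfolding of the form $G_{(1)}=p\bar x_1^\top+yv^\top$, for any vectors $p,y,v$. In particular, $K_1(\cG)\neq0$ for every nonzero $\cG\in\Null(\fF_t)$.
\end{lem}

\begin{IEEEproof}
Group the terms of $R$ by their first factor:
\[
R=\Id\otimes S_0+A\otimes S_1+B\otimes S_2 .
\]
From the table, $S_0$ is symmetric, $S_1$ and $S_2$ are skew, and $S_0$ anticommutes with both. By \eqref{eq:orth}, the vectors $S_i\bar x_1$ are mutually orthogonal, and their lengths $\beta_i$ satisfy $\beta_0^2+\beta_1^2+\beta_2^2=1$. For both parities of $N$ we have $\beta_1,\beta_2>0$ and $S_0^2=\beta_0^2\,\Id$. Since $x_1,Ax_1,Bx_1$ are orthonormal, $\beta_1$ and $\beta_2$ are singular values of $(R\cX)_{(1)}$. This proves the first claim.

Suppose that $\cG=R\cG\neq0$ has the stated form. If $G_{(1)}$ has rank one, skewness of $A$ and $B$ gives
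\[
\|\cG\|_F^2=\ip{\cG}{R\cG}=\ip{\cG}{(\Id\otimes S_0)\cG}\leq\beta_0\|\cG\|_F^2,
\]
which is impossible. So $G_{(1)}$ has rank two, and $\bar x_1$ lies in its row space.

Let $e,e'$ be an orthonormal basis of its column space, and let $J$ be the quarter turn of that plane taking $e$ to $e'$. The compressions of $A$ and $B$ to the plane are $\gamma_1J$ and $\gamma_2J$, where $\gamma_1=\ip{e'}{Ae}$ and $\gamma_2=\ip{e'}{Be}$. Bessel's inequality gives $\gamma_1^2+\gamma_2^2\leq1$. Put $S=\gamma_1S_1+\gamma_2S_2$. Projecting $R\cG=\cG$ onto the plane shows that $\Id\otimes S_0+J\otimes S$ fixes $\cG$. The square of this map is $\Id\otimes(S_0^2-S^2)$. Hence $S_0^2-S^2$ fixes the row space of $G_{(1)}$ pointwise, and
\[
1=\ip{\bar x_1}{(S_0^2-S^2)\bar x_1}=\beta_0^2+\gamma_1^2\beta_1^2+\gamma_2^2\beta_2^2<1,
\]
a contradiction. The last claim follows from \eqref{eq:split}.
\end{IEEEproof}

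\begin{lem}\label{lem:critical}
There is $t^*\in(0,\bar t\,]$ such that $\ell\geq0$ on $\Null(\fF_{t^*})$, and some $\cH^*\in\Null(\fF_{t^*})$ satisfies
\[
\|\cH^*\|_F=1,\qquad\ell(\cH^*)=0,\qquad h:=-\ip{\cX}{\cH^*}>0 .
\]
\end{lem}

\begin{IEEEproof}
Let $T$ be the set of $t\in[0,\bar t\,]$ such that $\ell(\cZ+R(t)\cZ)\geq0$ for all $\cZ$, that is, $\ell\geq0$ on $\Null(\fF_t)$. This set is closed.

First, $0\notin T$. The tensor $\cH=-(\cX+R_1\cX)$ lies in $\Null(\fF_0)$. It has $\ip{\cX}{\cH}=-1$, $\|K_k(\cH)\|_*\leq1$ for all $k$, and $K_3(\cH)=0$. Thus $\ell(\cH)\leq-1/N$.

Next, $\bar t\in T$. Let $R=R(\bar t\,)$. By \eqref{eq:reflect} it suffices to show that $|\ip{R\cX}{\cH}|\leq\tau(\cH)$. If $N$ is even, or if $N$ is odd and $k>3$, then $(R\cX)_{(k)}=K_k(R\cX)$. This matrix has Frobenius norm one, so
\[
|\ip{R\cX}{\cH}|\leq\|K_k(\cH)\|_*.
\]
For odd $N$ and $k\leq3$, let $\cW_k$ be the sum of the two tensors $R_j\cX$ for which the $k$-th factor of $R_j$ is not $\Id$. By \eqref{eq:orth}, its mode-$k$ unfolding is $Ax_k\xi^\top+Bx_k\xi'^\top$ with $\xi,\xi',\bar x_k$ orthonormal. Hence $|\ip{\cW_k}{\cH}|\leq\|K_k(\cH)\|_*$. Since $\cW_1+\cW_2+\cW_3=2\sqrt3\,R\cX$,
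\[
\sum_{k\leq3}\|K_k(\cH)\|_*\geq2\sqrt3\,|\ip{R\cX}{\cH}|\geq3\,|\ip{R\cX}{\cH}| .
\]
Summing over the modes proves that $\bar t\in T$.

Put $t^*=\min T>0$. For $t<t^*$ there is a unit tensor in $\Null(\fF_t)$ on which $\ell<0$. Let $\cH^*$ be a limit point of such tensors as $t\uparrow t^*$. It is a unit tensor in $\Null(\fF_{t^*})$ with $\ell(\cH^*)\leq0$, so $\ell(\cH^*)=0$. Finally $h=\tau(\cH^*)$, which is positive by Lemma~\ref{lem:null}.
\end{IEEEproof}

We can now prove the main result.

\begin{thm}\label{thm:main}
(Total failure of \eqref{eq:Aug}). Let $N\geq3$, let $I_1,\dots,I_N$ be divisible by four, and let $\fF=\fF_{t^*}$, which takes $\frac12I_1\cdots I_N$ measurements. Then \eqref{eq:P} recovers every rank-one tensor. There are $c,C>0$, depending only on $\fF$, such that for every rank-one $\cX^0$ and every $\alpha\in(0,\infty)$, the solution $\cX_\alpha$ of \eqref{eq:Aug} with $b=\fF(\cX^0)$ satisfies
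\begin{equation}\label{eq:rate}
c\,\frac{\|\cX^0\|_F^2}{\alpha+\|\cX^0\|_F}\leq\|\cX_\alpha-\cX^0\|_F\leq C\,\frac{\|\cX^0\|_F^2}{\alpha+\|\cX^0\|_F}.
\end{equation}
In particular, \eqref{eq:Aug} recovers no rank-one tensor.
\end{thm}

\begin{IEEEproof}
By symmetry, and by scaling $\cX^0$ and $\alpha$ together, we may take $\cX^0=\cX$.

\emph{Recovery by \eqref{eq:P}.} Suppose that $\cH\in\Null(\fF)$ has $\ell(\cH)=\omega(\cH)=0$. Write $\cH=\ip{\cX}{\cH}\cX+\cZ$ as in Lemma~\ref{lem:rigid}, so that $\tau(\cH)=\|\cZ\|_*$. By \eqref{eq:orth} and \eqref{eq:reflect},
\[
\|\cZ\|_*=-\ip{\cX}{\cH}=-\ip{R\cX}{\cZ}\leq\|\cZ\|_F\leq\|\cZ\|_*.
\]
If $\cZ\neq0$, equality in the first inequality makes $\cZ$ a multiple of $R\cX$. Equality in the second makes all its unfoldings rank one. This contradicts Lemma~\ref{lem:null}. So $\cZ=0$, and then $\cH=0$.

Since $\ell$ and $\omega$ are nonnegative on $\Null(\fF)$, compactness gives $\gamma>0$ with $\ell+\omega/8\geq\gamma$ on its unit sphere. These functions are positively homogeneous of degrees one and two. So \eqref{eq:expand} gives
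\begin{equation}\label{eq:growth}
\|\cX+\cH\|_*\geq1+\gamma\|\cH\|_F^2\qquad\text{for }\cH\in\Null(\fF),\ \|\cH\|_F\leq1/2 .
\end{equation}
By convexity, $\cX$ is the unique solution of \eqref{eq:P}.

\emph{Lower bound.} For $0\leq s\leq1/2$, Lemmas~\ref{lem:expand} and~\ref{lem:critical} give
\[
\|\cX+s\cH^*\|_*\leq1+2s^2,\qquad\|\cX+s\cH^*\|_F^2=1-2hs+s^2 .
\]
Compare $\cX_\alpha$ with this feasible point and use $\|\cX_\alpha\|_*\geq1$. We get $\|\cX_\alpha\|_F^2\leq1-2hs+(1+4\alpha)s^2$. The choice $s=h/(2+4\alpha)$ yields $\|\cX_\alpha\|_F^2\leq1-h^2/(2+4\alpha)$. Therefore
\[
\|\cX_\alpha-\cX\|_F\geq1-\|\cX_\alpha\|_F\geq\frac{h^2}{4+8\alpha}.
\]

\emph{Upper bound.} Put $\rho=\|\cX_\alpha-\cX\|_F$. Since $\|\cX_\alpha\|_F\leq1$, we have $\rho\leq2$. Apply \eqref{eq:growth} to $(\cX_\alpha-\cX)/4$, use convexity, and then compare the objective values of $\cX_\alpha$ and $\cX$. This gives
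\[
\frac{\gamma\rho^2}{4}\leq\|\cX_\alpha\|_*-1\leq\frac{1-\|\cX_\alpha\|_F^2}{2\alpha}\leq\frac{\rho}{\alpha}.
\]
Thus $\rho\leq\min\{2,4/(\gamma\alpha)\}$, which completes the proof of \eqref{eq:rate}.
\end{IEEEproof}

Among the classes of tensors of rank at most $r$, only the class $r=1$ admits total failure.

\begin{thm}\label{thm:two}
(No total failure at higher rank). Let $2\leq I_k\leq n$ for all $k$, and let $\fF$ be any operator for which \eqref{eq:P} recovers all tensors of rank at most two. Then \eqref{eq:Aug} recovers every rank-one $\cX^0$ whenever $\alpha\geq Nn\|\cX^0\|_F$.
\end{thm}

\begin{IEEEproof}
Scale so that $\cX^0=\cX$ is a unit tensor, and let $0\neq\cH\in\Null(\fF)$. For each $k$ choose a unit vector $y_k\perp x_k$, which is a top left singular vector of $K_k(\cH)$ if that matrix is nonzero. Put $\cY=y_1\otimes\cdots\otimes y_N$.

At a matrix with compact singular value decomposition $U\Sigma V^\top$, the trace norm has directional derivative $\ip{UV^\top}{H}+\|(\Id-UU^\top)H(\Id-VV^\top)\|_*$~\cite{watson}. Both $\cX+\cY$ and $\cX-\cY$ are recovered by \eqref{eq:P}, so the derivatives along $\cH$ at these tensors are nonnegative. Averaging the two gives
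\[
0\leq\ip{\cX}{\cH}+\frac1N\sum_k\|(\Id-y_ky_k^\top)K_k(\cH)\|_*\leq\ip{\cX}{\cH}+\Big(1-\frac1n\Big)\tau(\cH).
\]
For the stated $\alpha$ we have $(1+1/\alpha)(1-1/n)\leq1$, so $\ell(\cH)+\ip{\cX}{\cH}/\alpha\geq0$. By Lemma~\ref{lem:expand}, the objective of \eqref{eq:Aug} at $\cX+\cH$ exceeds that at $\cX$ by at least $\|\cH\|_F^2/(2\alpha)>0$.
\end{IEEEproof}

\subsection{Noisy measurements}

The same operator also rules out an error bound for \eqref{eq:Pnoise} that is linear in the noise.

\begin{thm}\label{thm:noise}
(Instability of \eqref{eq:Pnoise}). Let $\fF$ be as in Theorem~\ref{thm:main}, with $I_1\geq8$. There are $c,\sigma_0>0$, depending only on $\fF$, with the following property. For every rank-one $\cX^0$ and $0<\sigma\leq\sigma_0\|\cX^0\|_F$, there is $b$ with $\|b-\fF(\cX^0)\|_2\leq\sigma$ such that every solution $\hat{\cX}$ of \eqref{eq:Pnoise} satisfies
\[
\|\hat{\cX}-\cX^0\|_F\geq c\,\|\cX^0\|_F^{1/3}\sigma^{2/3}.
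\]
\end{thm}

\begin{IEEEproof}
Again take $\cX^0=\cX$. Below, $c_i$ and $C_i$ are positive constants depending only on $\fF$.

Let $P$ be the orthogonal projection onto $L(x_1)$, acting in mode one. It commutes with $R$ and fixes $\cX$. Each $K_k(P\cZ)$ is obtained from $K_k(\cZ)$ by a projection on the left or right, so $\|K_k(P\cZ)\|_*\leq\|K_k(\cZ)\|_*$. Hence $\cH=P\cH^*$ is a null tensor with $\ell(\cH)=0$, $\ip{\cX}{\cH}=-h$ and $\|\cH\|_F\leq1$.

By Lemma~\ref{lem:null}, $K_1(\cH)\neq0$. Choose a unit vector $u$ in its column space, so that $u\in L(x_1)$ and $u\perp x_1$. Then $v=H_{(1)}^\top u$ is not a multiple of $\bar x_1$. Since $I_1\geq8$, there is a unit vector $y\perp L(x_1)$. Put $\cD=y\otimes v$. For small $\varepsilon>0$, let $\cX+\cZ$ be any solution of \eqref{eq:P} with data $b'=\fF(\cX+\varepsilon\cD)$.

\emph{Upper bound on the optimal value.} Rotate mode one through an angle $\phi$ in the plane of $u$ and $y$. This preserves the trace norm and maps $\cX+s\cH$ to
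\[
\cX+s\cH+s\sin\phi\;\cD-s(1-\cos\phi)\,u\otimes v .
\]
Take $s=\varepsilon^{2/3}$ and $\phi=\arcsin\varepsilon^{1/3}$. Then \eqref{eq:expand} gives
\begin{equation}\label{eq:up}
\|\cX+\cZ\|_*\leq\|\cX+s\cH+\varepsilon\cD\|_*\leq1+2s^2+s\sin^2\phi\,\|u\otimes v\|_*\leq1+C_1\varepsilon^{4/3}.
\end{equation}

\emph{Lower bound on the optimal value.} Let $\mathbb{V}=\{\cG\in\Null(\fF):P\cG=0\}$. We claim that $K_1(\cD)\notin K_1(\mathbb{V})$. Otherwise some $\cG\in\mathbb{V}$ has $K_1(\cG-\cD)=0$. The columns of $G_{(1)}-D_{(1)}$ are orthogonal to $x_1$, so $G_{(1)}=p\bar x_1^\top+yv^\top$ for some $p$. Lemma~\ref{lem:null} gives $\cG=0$, which makes $v$ a multiple of $\bar x_1$. This contradiction proves the claim. Let $c_1>0$ be the trace norm distance from $K_1(\cD)$ to the subspace $K_1(\mathbb{V})$.

Since $\cZ-\varepsilon\cD\in\Null(\fF)$ and $P\cD=0$, we have $P\cZ\in\Null(\fF)$ and $\cZ-P\cZ\in\varepsilon\cD+\mathbb{V}$. Lemma~\ref{lem:block} gives $\|K_1(\cZ)\|_*^2\geq\|K_1(P\cZ)\|_*^2+c_1^2\varepsilon^2$. As $\|K_1(\cZ)\|_*\leq\sqrt{I_1}\|\cZ\|_F$, it follows that
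\[
\|K_1(\cZ)\|_*-\|K_1(P\cZ)\|_*\geq\frac{c_1^2\varepsilon^2}{2\sqrt{I_1}\,\|\cZ\|_F}.
\]
Using Lemma~\ref{lem:expand} and $\ell(P\cZ)\geq0$, we obtain
\begin{equation}\label{eq:low}
\|\cX+\cZ\|_*\geq1+\ell(\cZ)\geq1+\frac{c_2\varepsilon^2}{\|\cZ\|_F}.
\end{equation}
Together, \eqref{eq:up} and \eqref{eq:low} show that $\|\cZ\|_F\geq c_3\varepsilon^{2/3}$.

\emph{Passing to \eqref{eq:Pnoise}.} The optimal value $\nu(z)$ of \eqref{eq:P} with data $z$ is a norm on $\mathbb{R}^m$. Fix $C_2\geq1$ with $\nu\leq C_2\|\cdot\|_2$. For small $\sigma$, set $\varepsilon=\sigma/(16C_2^2)$ and $\kappa=\sigma/(4C_2)$. Let $g$ be a subgradient of $\nu$ at $b'$, and put
\[
\hat g=g/\|g\|_2,\qquad b=(1-\kappa)b'+\sigma\hat g .
\]
We have $\ip{g}{b'}=\nu(b')\geq1$, $\|g\|_2\leq C_2$ and $\|b'\|_2\leq2$. Hence $\|\sigma\hat g-\kappa b'\|_2^2\leq\sigma^2(1-1/(4C_2^2))$, and
\[
\|b-\fF(\cX)\|_2\leq\sigma\Big(1-\frac{1}{8C_2^2}\Big)+\sqrt2\,\varepsilon\leq\sigma .
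\]
On the ball of radius $\sigma$ about $b$, the function $\ip{g}{\cdot}$ has the unique minimizer $(1-\kappa)b'$. It is a lower bound for $\nu$ and equals $\nu$ at that point. So every solution of \eqref{eq:Pnoise} has the form $(1-\kappa)(\cX+\cZ)$ with $\cZ$ as above. Its distance from $\cX$ is at least $(1-\kappa)c_3\varepsilon^{2/3}-\kappa$, which is at least $c\sigma^{2/3}$ for small $\sigma$.
\end{IEEEproof}

\begin{myRem}
The measurements themselves determine rank-one tensors stably. Consider all tensors with mode-one unfolding $p\bar x^\top+yv^\top$, where $\bar x$ is a unit product vector. They form a closed cone, because $v$ can be taken to be a unit vector orthogonal to $\bar x$. This cone contains all differences of rank-one tensors, and by Lemma~\ref{lem:null} the operator $\fF$ is bounded below on it. So the least-squares fit of rank at most one has error $O(\sigma)$. The loss in Theorem~\ref{thm:noise} comes from the convex model.
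\end{myRem}

\subsection{Tensor restricted isometry at every rank}

Let $I_1=\cdots=I_N=n$. We abbreviate the constants used in~\cite{shi} as follows.

\begin{mydef}
(Modewise restricted isometry constant). Let $\bar\delta_s$ be the smallest $\delta$ such that $(1-\delta)\|\cY\|_F^2\leq\|\fF(\cY)\|_2^2\leq(1+\delta)\|\cY\|_F^2$ whenever some unfolding of $\cY$ has rank at most $s$. It is the largest of the $N$ constants $\delta_{(n,\dots,s,\dots,n)}$ of~\cite{shi}.
\end{mydef}

Theorem 9 of~\cite{shi} guarantees recovery by \eqref{eq:Aug} at rank $r$ when $\bar\delta_{2r}<0.4404$ and $\alpha\geq10\max_k\|X^0_{(k)}\|_2$. We need two published matrix results.
\begin{itemize}
\item If an operator has restricted isometry constant below $1/\sqrt2$ on matrices of rank at most $2s$, then trace norm minimization recovers all matrices of rank at most $s$ \cite[Theorem 1.1]{cz}.
\item There are absolute constants $C,c>0$ such that a normalized Gaussian operator on $n_1\times n_2$ matrices, with $m\geq Cs\max(n_1,n_2)$ measurements, has constant at most $1/2$ at rank $s$ with probability at least $1-Ce^{-cm}$ \cite[Theorem 2.3]{cp}.
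\end{itemize}

The next example starts from the projection construction of Davies and Gribonval~\cite{dg}, also used in~\cite{cz}, in which the unaugmented model fails. We add one off-diagonal entry to the null tensor, which restores recovery by \eqref{eq:P}.

\begin{thm}\label{thm:rip}
(Failure of \eqref{eq:Aug} under restricted isometry). Let $N\geq3$, $r\geq1$, $n\geq12r$ and $\varepsilon>0$. Put
\[
d=\lceil(1+\sqrt2)r\rceil,\qquad\delta^*(r)=\frac{d^2+r^2}{d^2+2dr-r^2}.
\]
There is an operator with at most $Crn^{N-1}$ measurements, $C$ absolute, and with $\bar\delta_{2r}\leq\delta^*(r)+\varepsilon$, such that:
\begin{enumerate}
\item model \eqref{eq:P} recovers every tensor of rank at most $r$;
\item for no $\alpha\in(0,\infty)$ does \eqref{eq:Aug} recover any tensor $\cX^0=\sum_{j\leq r}c_je_j^{\otimes N}$ with all $c_j>0$.
\end{enumerate}
Moreover, $\delta^*(r)\leq5/7$ for all $r$, and $\delta^*(r)\to1/\sqrt2$ as $r\to\infty$.
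\end{thm}

\begin{IEEEproof}
The function $(x^2+1)/(x^2+2x-1)$ increases from $1/\sqrt2$ to $5/7$ on $[1+\sqrt2,3]$. This interval contains $d/r$, which proves the last sentence.

Take $0<\eta<1-2r/d$, and define $\zeta\in(0,r/d)$ by
\begin{equation}\label{eq:balance}
N(d\zeta-r)+(N-1)\eta=0 .
\end{equation}
Put $\cH=-\cD+\cE+\cZ$, where
\[
\cD=\sum_{j=1}^re_j^{\otimes N},\qquad\cE=\eta\,e_1\otimes e_{r+1}^{\otimes(N-1)},\qquad\cZ=\zeta\sum_{j=r+2}^{r+d+1}e_j^{\otimes N}.
\]

\emph{Step 1: $\|\cY+\cH\|_*>\|\cY\|_*$ for every $\cY$ of rank at most $r$.} Since $N\geq3$, each unfolding of $\cH$ has orthogonal rows. For $k\geq2$, its nonzero singular values are $1$ ($r$ times), $\zeta$ ($d$ times) and $\eta$. Lemma~\ref{lem:mirsky} gives
\[
\|Y_{(k)}+H_{(k)}\|_*\geq\|Y_{(k)}\|_*+d\zeta+\eta-r .
\]
By \eqref{eq:balance}, it remains to prove
\begin{equation}\label{eq:modeone}
\|Y_{(1)}+H_{(1)}\|_*>\|Y_{(1)}\|_*+d\zeta-r .
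\end{equation}

Let $V=\mathrm{span}(e_1,\dots,e_{r+1})$. Let $U$ be the orthogonal projection to $V$ of the column space of $Y_{(2)}$, so that $\dim U\leq r$. Let $\Pi$ project orthogonally onto $U\oplus V^\perp$. Then
\[
(\cY+\cH)\times_2\Pi=\cY+\cG+\cZ,\qquad\cG=(\cE-\cD)\times_2\Pi .
\]
The mode-two unfolding shows that $\|\cG\|_F^2\leq r$, with equality only if $U=\mathrm{span}(e_1,\dots,e_r)$.

The matrix $G_{(1)}$ has rank at most $r$. Its leading singular values $\mu_1\geq\cdots\geq\mu_r$ are bounded by those of $E_{(1)}-D_{(1)}$, so $\mu_1\leq1+\eta$ and $\mu_j\leq1$ for $j\geq2$. Its row and column spaces are orthogonal to those of $Z_{(1)}$. Hence the $r$ largest singular values of $G_{(1)}+Z_{(1)}$ sum to $\sum_j\max(\mu_j,\zeta)$. Lemmas~\ref{lem:block} and~\ref{lem:mirsky} give
\begin{equation}\label{eq:chain}
\|Y_{(1)}+H_{(1)}\|_*\geq\|Y_{(1)}+G_{(1)}+Z_{(1)}\|_*\geq\|Y_{(1)}\|_*+d\zeta-\sum_{j\leq r}\max(\mu_j,2\zeta-\mu_j).
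\end{equation}
If $\mu_r<\zeta$, the last sum is at most $r-1+\eta+2\zeta<r$. Otherwise it equals $\sum_j\mu_j\leq\sqrt r\,\|\cG\|_F\leq r$. If it equals $r$, then $(\cY+\cH)\times_2(\Id-\Pi)=\cE\neq0$, and Lemma~\ref{lem:block} makes the first inequality in \eqref{eq:chain} strict. This proves \eqref{eq:modeone} in all cases.

\emph{Step 2: the operator.} Let $Q$ restrict a tensor to the first $r+d+1\leq5r$ indices in every mode. Let $P_{\cH}^\perp$ project onto the orthogonal complement of $\cH$. By the Gaussian bound above and a union bound over the modes, there is an operator $\fG$ with $O(rn^{N-1})$ measurements and $\bar\delta_{12r}\leq1/2$. Define
\[
\rho=\max_k\frac{\sum_{j\leq2r}\sigma_j(H_{(k)})^2}{\|\cH\|_F^2},\qquad
\fF(\cY)=\Big(\sqrt{\tfrac{2}{2-\rho}}\;P_{\cH}^\perp Q\cY,\ \ \fG(\cY-Q\cY)\Big).
\]
The first component takes at most $(5r)^N\leq5rn^{N-1}$ measurements.

Suppose that $Y_{(k)}$ has rank at most $2r$. The mode-$k$ ranks of the orthogonal parts $Q\cY$ and $\cY-Q\cY$ are at most $2r$ and $4r$. By the Eckart--Young theorem,
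\[
(1-\rho)\|Q\cY\|_F^2\leq\|P_{\cH}^\perp Q\cY\|_F^2\leq\|Q\cY\|_F^2 .
\]
So $\fF$ has $\bar\delta_{2r}\leq\max\{\rho/(2-\rho),1/2\}$. As $\eta\to0$, we have $\rho\to(d^2+r^2)/(d^2+dr)$ and hence $\rho/(2-\rho)\to\delta^*(r)$. Fix $\eta$ small enough that $\bar\delta_{2r}\leq\delta^*(r)+\varepsilon$.

\emph{Step 3: the two models.} Every null tensor of $\fF$ has the form $s\cH+\cH'$ with $\fG(\cH')=0$. If $\cY$ has rank at most $r$, then $\cY+s\cH$ has rank at most $6r$. Apply the result of~\cite{cz} to $\fG$ in each mode, and then Step 1 to $\cY/s$ if $s\neq0$. This gives
\[
\|\cY+s\cH+\cH'\|_*\geq\|\cY+s\cH\|_*\geq\|\cY\|_*.
\]
The first inequality is strict unless $\cH'=0$, and the second is strict unless $s=0$. This proves 1).

For $\cX^0$ as in 2) and $0<s<\min_jc_j$, all unfoldings of $\cX^0+s\cH$ have orthogonal rows. By \eqref{eq:balance},
\[
\|\cX^0+s\cH\|_*-\|\cX^0\|_*=\frac1N\Big(\sqrt{(c_1-s)^2+s^2\eta^2}-(c_1-s)\Big)=O(s^2).
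\]
On the other hand, $\|\cX^0+s\cH\|_F^2-\|\cX^0\|_F^2=-2s\sum_jc_j+O(s^2)$. For every finite $\alpha$, a small step along the null tensor $\cH$ therefore lowers the objective of \eqref{eq:Aug}. This proves 2).
\end{IEEEproof}

\begin{myRem}\label{rem:sharp}
The limit $1/\sqrt2$ cannot be lowered. If $\bar\delta_{2r}<1/\sqrt2$, then by~\cite{cz} every unfolding satisfies \eqref{eq:theta} with a common $\theta<1$. So \eqref{eq:nsp} holds for $\alpha\geq\frac{\theta}{1-\theta}\max_k\|X^0_{(k)}\|_2$. Thus the bound $0.4404$ of~\cite{shi} can be raised to $1/\sqrt2$ if the factor $10$ may depend on $\fF$. By Theorem~\ref{thm:rip}, no larger bound works for all ranks when $N\geq3$, even if one also assumes that \eqref{eq:P} recovers every tensor of rank at most $r$. For $N=2$, that assumption alone suffices.
\end{myRem}

\section{Conclusion}

For matrices, exact recovery of a rank class by the trace norm model implies exact recovery by the augmented model and linear stability under noise. We have shown that neither implication survives at any order $N\geq3$, and that in suitable dimensions both can fail at every rank-one tensor at once. Tensor guarantees for \eqref{eq:Aug} must therefore assume more than the success of \eqref{eq:P} on the same class, as the guarantees of~\cite{shi} do.

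Our operators are tuned to the boundary of the success region of \eqref{eq:P}, and we make no claim about generic operators. We have not determined whether $2/3$ is the exact exponent in Theorem~\ref{thm:noise}. It is also open whether the total failure of Theorem~\ref{thm:main} can occur in odd dimensions, or with $o(I_1\cdots I_N)$ measurements.

\end{document}
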